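# Strong convergence of shrinking projection methods for fixed point and equilibrium problems in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinking projection theorem of Qin, Cho and Kang is extended to arbitrary Banach spaces. The functional $\phi$ is replaced by a lower semicontinuous Bregman-type divergence which controls norm convergence and has weakly compact sublevel sets. Some common solution is assumed to have finite divergence from the starting point. The original iteration then converges strongly under a regularity condition on the divergence and a density condition on the bifunction, both automatic in the original setting. This applies in $L^1$ when a solution lies in $L\log L$. A modified iteration does not need the regularity condition and applies to the classical and the quantum relative entropy. Finally, on a bounded closed convex set which is not weakly compact, no deterministic method using local information and uniform approximations solves all solvable Lipschitz convex minimization problems.

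*MSC:* 47H09; 47J25; 46B20

*Keywords:* Shrinking projection method; Nonreflexive Banach space; Generalized projection; Relative entropy; Equilibrium problem

## 1. Introduction and preliminaries

Let $E$ be a real Banach space and let $E^*$ be its dual. When $E$ is smooth, its normalized duality mapping $J:E\to E^*$ is single-valued, and Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
If $E$ is also reflexive and strictly convex, then $\phi(\cdot,y)$ has exactly one minimizer $\Pi_Ky$ on each nonempty closed convex set $K$. The space has the Kadec–Klee property if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together imply $x_n\to x$. Topological terms refer to the norm unless they are called weak.

Let $C\subset E$ be nonempty, closed and convex. The fixed point set of $T:C\to C$ is written $F(T)$. The mapping $T$ is quasi-$\phi$-nonexpansive if $F(T)\ne\emptyset$ and $\phi(w,Tx)\le\phi(w,x)$ for $w\in F(T)$ and $x\in C$. It is closed if its graph is closed. As in [2], we need only the weaker property of being *fixed-point closed*: if $x_n\to x$ and $Tx_n\to x$, then $Tx=x$.

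For a bifunction $f:C\times C\to\mathbb R$, put
$$EP(f)=\{p\in C: f(p,y)\ge0\ \text{ for all } y\in C\}.$$
The usual hypotheses on $f$, which go back to [4], are that for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [18]. Takahashi and Zembayashi [19] applied it to equilibrium problems in uniformly convex and uniformly smooth spaces. Qin, Cho and Kang [16, Theorem 2.1] then removed uniform convexity.

**Theorem QCK.** *Let $E$ be uniformly smooth and strictly convex, with the Kadec–Klee property. Let $f$ satisfy* (A1)–(A4)*, let $T_1,\dots,T_N:C\to C$ be closed and quasi-$\phi$-nonexpansive, and suppose that $\mathcal F=\bigcap_iF(T_i)\cap EP(f)\neq\emptyset$. Let $\inf_n r_n>0$, and let $\alpha_{n,j}\in(0,1)$ satisfy $\sum_{j=0}^N\alpha_{n,j}=1$ and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$. Given $x_0\in E$, put $C_1=C$ and*
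$$
\begin{cases}
x_n=\Pi_{C_n}x_0,\\
y_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i\ge1}\alpha_{n,i}JT_ix_n\big),\\
u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\}.
\end{cases}\tag{1.1}
$$
*Then $x_n\to\Pi_{\mathcal F}x_0$.*

For fixed point problems alone, Kimura and Takahashi [13] treated arbitrary families of relatively nonexpansive mappings. Their spaces are reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm. Bregman distances of Legendre functions replace $\phi$ in the work of Bauschke and Combettes [3] and Reich and Sabach [17] in reflexive spaces, and of Bauschke, Chen and Wang [2] in Euclidean spaces. Recently, Uba [21] treated countable systems of fixed point and equilibrium problems in uniformly convex and uniformly smooth spaces. His results cover the entropy on a finite-dimensional simplex with a neighbourhood of the boundary removed.

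In all these results the space is reflexive, and the iteration stays in the interior of the domain of the generating function. Neither holds for the relative entropy on $L^1$, although every Markov operator is nonexpansive for it. Question 1.3 of [16] asks for weaker restrictions on the space, and we study the following form of it.

**Question 1.1.** Does Theorem QCK extend to nonreflexive spaces and to divergences whose domain has empty interior? On which closed convex sets can a convergent method exist?

In this paper, Theorem 2.1 extends Theorem QCK to arbitrary Banach spaces carrying a regular divergence in the sense of Definition 1.2. Theorem 2.6 removes regularity by modifying the iteration, and Example 2.5 shows that a modification is needed. Both theorems assume a solution of finite divergence and the density condition (A5) below. Theorem 2.8 and Corollary 2.9 answer the second question for methods that use local information and uniform approximations.

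Two features of the usual proofs are lost in this setting. There may be no gradient mapping to invert. Moreover, the sets $C_n$ need not be closed, because in $L^1$ they are defined by integrals against unbounded functions. We therefore cannot use the relation $x_{n+1}\in C_{n+1}$.

**Definition 1.2.** Let $X$ be a nonempty closed convex subset of $E$. A function $D:X\times X\to[0,\infty]$ with $D(x,x)=0$ is called a *divergence* if the following hold.

- (D1) For $a,b,y\in X$, $0<t<1$ and $m=(1-t)a+tb$,
$$(1-t)D(a,y)+tD(b,y)=D(m,y)+(1-t)D(a,m)+tD(b,m).$$
- (D2) $D(z,\cdot)$ is lower semicontinuous for each $z\in X$.
- (D3) If $z_n\to x$ and $D(z_n,y_n)\to0$, then $y_n\to x$.
- (D4) The set $\{z\in X:D(z,y)\le c\}$ is weakly compact for all $y\in X$ and $0\le c<\infty$.

We call $D$ *regular on* $S\subset X$ if, for all $z,w\in S$ and $0\le c<\infty$, the function $D(z,\cdot)$ is finite and continuous on $X$ and bounded on $\{y\in X:D(w,y)\le c\}$.

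By (D1) and (D4), each $D(\cdot,y)$ is convex and weakly lower semicontinuous. By (D3), $D(x,y)=0$ only if $x=y$.

An *average* is a finite or countable sum $G=\sum_j\alpha_jD(\cdot,y_j)$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$, where $0\cdot\infty=0$. Summing (D1) gives
$$(1-t)G(a)+tG(b)=G(m)+(1-t)D(a,m)+tD(b,m).\tag{1.2}$$
The last two terms do not depend on $G$. Hence, if $K\subset X$ is convex and $D(\cdot,x)$ is finite on $K$, then
$$\{z\in K:G(z)\le D(z,x)\}\ \text{ is convex.}\tag{1.3}$$

For $C\subset X$, we call $T:C\to C$ *quasi-$D$-nonexpansive* if $D(w,Tx)\le D(w,x)$ for all $w\in F(T)$ and $x\in C$. Given $x_0\in X$, we always write
$$C_1=\{z\in C:D(z,x_0)<\infty\}.$$
The density condition mentioned above is:

- (A5) $\inf_{y\in C_1}f(x,y)=\inf_{y\in C}f(x,y)$ for each $x\in C_1$.

It holds if $C_1=C$, as in Theorem QCK. It also holds if $f=0$, or if $C_1$ is dense in $C$ and each $f(x,\cdot)$ is continuous.

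The proofs rest on five lemmas. The first collects examples, using standard facts.

**Lemma 1.3.** *Each of the following is a divergence. In* (a)–(c) *it is regular on $X$, and in* (d) *it is regular on the linear space $L\log L=\{z\in L^1:\int\psi(z)<\infty\}$.*

(a) *$X=E$ is reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm, and $D=\phi$.*

(b) *$E$ is arbitrary, all bounded closed convex subsets of $X$ are weakly compact, and $D$ is the functional $\phi$ of an equivalent smooth, locally uniformly convex norm on $Y=\overline{\operatorname{span}}\,X$. Such a norm exists.*

(c) *$X=E$ is reflexive and $D(z,y)=h(z)-h(y)-\langle z-y,\nabla h(y)\rangle$. Here $h:E\to\mathbb R$ is continuous, convex and Gâteaux differentiable, and $\inf\{D(z,y):\|y\|\le R,\ \|z-y\|=\varepsilon\}>0$ for all $R,\varepsilon>0$.*

(d) *$X=E=L^1$ over a probability space and $D(z,y)=\int d(z,y)$, where*
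$$d(s,t)=\psi(s)-\psi(t)-\psi'(t)(s-t),\qquad\psi(s)=(1+|s|)\log(1+|s|)-|s|.$$

(e) *$X$ is the set of probability densities in $L^1(\nu)$, with $\nu$ $\sigma$-finite, and $D(z,y)=\int z\log(z/y)\,d\nu$ is the relative entropy.*

(f) *$X$ is the set of density operators among the self-adjoint trace class operators on a separable Hilbert space, and $D$ is the quantum relative entropy.*

**Proof.** In (a)–(c), each $D(\cdot,y)$ differs from one fixed convex function by an affine function. So $(1-t)D(a,y)+tD(b,y)-D(m,y)$ does not depend on $y$, and taking $y=m$ gives (D1). In these cases $D(z,\cdot)$ is continuous, because the gradient of a continuous convex Gâteaux differentiable function is locally bounded and norm-to-weak\* continuous. The sublevel sets of $D(\cdot,y)$ are closed, convex and bounded, which gives (D4).

In (d) and (e), the identity (D1) holds pointwise; in (e) we use the nonnegative integrand $s\log(s/t)-s+t$. Fatou's lemma gives lower semicontinuity in each variable.

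In (a)–(d), the boundedness required for regularity follows, once finiteness is known, from
$$D(z,y)\le2D(w,y)+D(z,w)+D(2w-z,w).$$
This is a consequence of (D1), applied on all of $Y$ in case (b). We now check the remaining properties.

(a), (b). Suppose that $z_n\to x$ and $\phi(z_n,y_n)\to0$. Then $\|y_n\|\to\|x\|$ and $\langle x,Jy_n\rangle\to\|x\|^2$, and we may assume $x\ne0$.

In (a), Šmulian's criterion for Fréchet differentiability gives $Jy_n\to Jx$. Every weak cluster point $y$ of $\{y_n\}$ therefore satisfies $\|y\|\le\|x\|$ and $\langle y,Jx\rangle=\|x\|^2$. Strict convexity gives $y=x$, and the Kadec–Klee property gives $y_n\to x$.

In (b), the space $Y$ is weakly compactly generated, so it has a norm of the stated kind [10, Chapter 13]. In this norm,
$$\|x+y_n\|\,\|y_n\|\ge\langle x+y_n,Jy_n\rangle\to2\|x\|^2,$$
and local uniform convexity gives $y_n\to x$.

(c). The function $t\mapsto D(z,z+tv)$ is nondecreasing for $t\ge0$. Suppose that $z_n\to x$, $D(z_n,y_n)\to0$ and $\|y_n-z_n\|\ge\varepsilon$ along a subsequence. The point $m_n\in[z_n,y_n]$ at distance $\varepsilon$ from $z_n$ then satisfies $D(z_n,m_n)\to0$, contrary to the hypothesis on $h$.

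(d). We have $d(s,t)=\int_t^s(s-\tau)(1+|\tau|)^{-1}d\tau$, so $(s-t)^2\le2(1+|s|+|t|)\,d(s,t)$. By the Cauchy–Schwarz inequality,
$$\|z-y\|^2\le2\big(1+2\|z\|+\|z-y\|\big)D(z,y),$$
which gives (D3).

Let $M>2$ and $s\ge M(1+|t|)$. Integrating only over $[|t|,s/2]$ gives $d(s,t)\ge\frac s2\log\frac M2$. By symmetry, for all $s$ and $t$,
$$|s|\le M(1+|t|)+\frac{2d(s,t)}{\log(M/2)}.$$
So the sublevel sets of $D(\cdot,y)$ are bounded and uniformly integrable, and the Dunford–Pettis theorem gives (D4).

Finally, $d(s,t)+d(-s,t)=2\psi(s)+2|t|-2\log(1+|t|)$, so $0\le d(s,t)\le2\psi(s)+2|t|$. For $z\in L\log L$, the function $D(z,\cdot)$ is therefore finite, and it is continuous by Vitali's theorem.

(e). Pinsker's inequality $\|z-y\|^2\le2D(z,y)$ gives (D3). If $D(z,y)\le c$, then $z=\rho y$ with $\int\rho\log\rho\;y\,d\nu\le c$. These functions $\rho$ are uniformly integrable in $L^1(y\,d\nu)$, and $\rho\mapsto\rho y$ is a linear isometry into $L^1(\nu)$. This gives (D4).

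(f). Here (D1) is Donald's identity, and (D3) follows from the quantum Pinsker inequality $\|z-y\|^2\le2D(z,y)$. These two facts, and the statements (D2) and (D4), are in [15, Chapter 5]. □

For the relative entropy, projections onto nonclosed convex sets and inequality (1.4) below are due to Topsøe [20] and Csiszár [7]; see [8] for integral functionals. Borwein and Lewis [5,6] proved norm convergence of entropy minimizers on decreasing closed convex sets. The next two lemmas derive such statements from (D1)–(D4), for sets that need not be closed.

**Lemma 1.4.** *Let $D$ be a divergence, let $y\in X$, and let $K_1\supset K_2\supset\cdots$ be convex subsets of $X$. Suppose that $\mu_n=\inf_{K_n}D(\cdot,y)$ has a finite limit $\mu$. Then all sequences $z_n\in K_n$ with $D(z_n,y)\to\mu$ converge strongly to one point $p\in X$, and $D(p,y)\le\mu$.*

**Proof.** By (D4), such a sequence has a weak cluster point $p$ with $D(p,y)\le\mu$. By Mazur's theorem there are
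$$c_n\in\operatorname{conv}\{z_k:k\ge n\}\subset K_n$$
with $c_n\to p$. Convexity gives $\limsup_nD(c_n,y)\le\mu$. The midpoint $m_n=(c_n+z_n)/2$ lies in $K_n$, so (D1) yields
$$D(c_n,m_n)\le D(c_n,y)+D(z_n,y)-2\mu_n\to0 .$$
By (D3), $m_n\to p$, and hence $z_n=2m_n-c_n\to p$. Taking terms alternately from two such sequences shows that their limits agree. □

Let $K\subset X$ be convex with $\inf_KD(\cdot,y)<\infty$. By Lemma 1.4 with $K_n=K$, all minimizing sequences of $D(\cdot,y)$ in $K$ have the same limit. We denote it by $\Pi_Ky$. It belongs to $\overline K$, and it is the unique minimizer when $K$ is closed.

**Lemma 1.5.** (a) *For such $K$ and $y$,*
$$D(z,\Pi_Ky)+\inf_KD(\cdot,y)\le D(z,y)\qquad\forall z\in K.\tag{1.4}$$

(b) *In Lemma 1.4, put $x_n=\Pi_{K_n}y$. Then $D(z_n,x_n)\to0$ and $x_n\to p$.*

(c) *If moreover $p\in\bigcap_nK_n$, then $D(p,x_n)\to0$, and $p$ is the unique minimizer of $D(\cdot,y)$ on $\bigcap_nK_n$.*

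**Proof.** (a) Let $\lambda$ be the infimum. We may assume $D(z,y)<\infty$. For $0<t<1$ choose $a_t\in K$ with $D(a_t,y)\le\lambda+t^2$, and put $m_t=(1-t)a_t+tz\in K$. By (D1),
$$\lambda+tD(z,m_t)\le(1-t)(\lambda+t^2)+tD(z,y).$$
Thus $D(z,m_t)\le D(z,y)-\lambda+t$. Since $m_t\to\Pi_Ky$ as $t\downarrow0$, (D2) gives (1.4).

(b) By (1.4), $D(z_n,x_n)\le D(z_n,y)-\mu_n\to0$. Now apply (D3).

(c) On $\bigcap_nK_n$ we have $D(\cdot,y)\ge\mu\ge D(p,y)$, so $p$ is a minimizer. Every minimizer $w$ satisfies $D(w,x_n)\le\mu-\mu_n\to0$. Hence $x_n\to w$, and $w=p$. □

The existence part of the next lemma follows the classical Fan–Minty argument; compare [4].

**Lemma 1.6.** *Let $C\subset X$ be closed and convex, let $f$ satisfy* (A1)–(A4)*, and let $G:C\to[0,\infty]$ be convex and lower semicontinuous. For $z\in\operatorname{dom}G$ put*
$$\Phi(z)=\{u\in C:f(z,u)+G(u)\le G(z)\},$$
*and suppose that one of these sets is relatively weakly compact. Then there is $u\in\operatorname{dom}G$ such that*
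$$f(u,z)+G(z)\ge G(u)\qquad\forall z\in C.\tag{1.5}$$
*If $G$ is an average, then $u$ is unique and*
$$f(u,z)+G(z)\ge G(u)+D(z,u)\qquad\forall z\in C.\tag{1.6}$$

**Proof.** The sets $\Phi(z)$ are closed and convex, hence weakly closed. Let $v=\sum_k\lambda_kz_k$ be a finite convex combination of points of $\operatorname{dom}G$. Then
$$\sum_k\lambda_kf(z_k,v)\le-\sum_k\lambda_kf(v,z_k)\le-f(v,v)=0,\qquad G(v)\le\sum_k\lambda_kG(z_k).$$
So $v\in\Phi(z_k)$ for some $k$. Fan's lemma [11] states that closed sets with this covering property in a Hausdorff topological vector space have a common point if one of them is compact. Let $u$ be such a point for the weak topology.

For $z\in\operatorname{dom}G$ and $z_t=(1-t)u+tz$, we obtain
$$0\le tf(z_t,z)+(1-t)f(z_t,u)\le tf(z_t,z)+(1-t)\big(G(z_t)-G(u)\big).\tag{1.7}$$
Insert $G(z_t)-G(u)\le t(G(z)-G(u))$, divide by $t$, and use (A3). This gives (1.5).

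Conversely, by (A2) every solution $u$ of (1.5) lies in all the sets $\Phi(z)$, so it satisfies (1.7). If $G$ is an average, (1.2) gives the stronger bound
$$G(z_t)-G(u)\le t\big(G(z)-G(u)-D(z,z_t)\big).$$
Now (A3) and (D2) give (1.6). For two solutions $u$ and $u'$, adding the inequalities (1.6) gives $D(u,u')+D(u',u)\le0$, so $u=u'$. □

**Lemma 1.7.** *Let $f$ satisfy* (A1)–(A5)*, let $p\in C_1$ and let $M\ge0$. If $f(z,p)\le M\|z-p\|^2$ for all $z\in C_1$, then $p\in EP(f)$.*

**Proof.** For $y\in C_1$ and $0<t<1$, the point $z_t=(1-t)p+ty$ lies in $C_1$. Hence
$$0=f(z_t,z_t)\le tf(z_t,y)+Mt^2\|y-p\|^2.$$
Dividing by $t$ and using (A3) gives $f(p,y)\ge0$. By (A5), this extends to all $y\in C$. □

## 2. Main results

**Theorem 2.1.** *Let $E$ be a Banach space, $D$ a divergence on $X\subset E$, $C\subset X$ a closed convex set, and $x_0\in X$. Let $f$ satisfy* (A1)–(A5)*. Let $T_i:C\to C$, $i\in I\subset\{1,2,\dots\}$, be fixed-point closed and quasi-$D$-nonexpansive, and put $\mathcal F=\bigcap_{i\in I}F(T_i)\cap EP(f)$. Let $r_n>0$ and $\alpha_{n,j}\ge0$ satisfy*
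$$\alpha_{n,0}+\sum_{i\in I}\alpha_{n,i}=1,\qquad\limsup_n\alpha_{n,i}>0\quad(i\in I),\qquad\limsup_nr_n>0.\tag{2.1}$$
*Assume that $\mathcal F$ meets $C_1=\{z\in C:D(z,x_0)<\infty\}$ and that $D$ is regular on $C_1$. Then the iteration*
$$
\begin{cases}
x_n=\Pi_{C_n}x_0,\\
G_n=\alpha_{n,0}D(\cdot,x_n)+\sum_{i\in I}\alpha_{n,i}D(\cdot,T_ix_n),\\
u_n\in C,\quad2r_nf(u_n,y)+G_n(y)\ge G_n(u_n)\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:D(z,u_n)\le D(z,x_n)\}
\end{cases}\tag{2.2}
$$
*is well defined. The function $D(\cdot,x_0)$ has a unique minimizer $p$ on $\mathcal F$, the sequence $\{x_n\}$ converges strongly to $p$, and $D(p,x_n)\to0$.*

**Proof.** Let $T_0$ be the identity, and put $\mu_n=\inf_{C_n}D(\cdot,x_0)$.

We begin by proving inductively that $C_n$ is convex and contains $\mathcal F\cap C_1$. This is clear for $n=1$. Assume it for $n$, and let $w\in\mathcal F\cap C_1$. Then $\mu_n\le D(w,x_0)<\infty$, so $x_n$ exists and lies in $C$. By (1.4),
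$$D(z,x_n)\le D(z,x_0)-\mu_n<\infty\qquad\forall z\in C_n.\tag{2.3}$$
Since the mappings are quasi-$D$-nonexpansive, $G_n(w)\le D(w,x_n)<\infty$.

We apply Lemma 1.6 to $2r_nf$ and $G_n$. Because $f(w,\cdot)\ge0$, the set $\Phi(w)$ lies in a sublevel set of $D(\cdot,T_jx_n)$ for any $j$ with $\alpha_{n,j}>0$. It is therefore relatively weakly compact. So $u_n$ exists and is unique, and (1.6) and (A2) give
$$2r_nf(z,u_n)+G_n(u_n)+D(z,u_n)\le G_n(z)\qquad\forall z\in C.\tag{2.4}$$
Taking $z=w$, we get
$$G_n(u_n)+D(w,u_n)\le D(w,x_n).\tag{2.5}$$
Hence $w\in C_{n+1}$. The set $C_{n+1}$ is convex by (1.3) and (2.3), which completes the induction. From now on, fix $w\in\mathcal F\cap C_1$.

Next we prove that the iterates converge. The numbers $\mu_n$ increase to some $\mu\le D(w,x_0)$. Choose $z_n\in C_{n+1}\subset C_n$ with $D(z_n,x_0)\to\mu$. Lemmas 1.4 and 1.5 give a point $p\in C_1$ with
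$$z_n\to p,\qquad x_n\to p,\qquad D(z_n,x_n)\to0.\tag{2.6}$$
Since $z_n\in C_{n+1}$, we also have $D(z_n,u_n)\to0$. By (D3), $u_n\to p$.

We now prove that $p$ is a common fixed point. The function $D(w,\cdot)$ is finite and continuous, so (2.5) gives
$$G_n(u_n)\to0.\tag{2.7}$$
Fix $i\in I$ and take a subsequence on which $\alpha_{n,i}$ is bounded away from zero. Along it, $D(u_n,T_ix_n)\to0$, so $T_ix_n\to p$ by (D3). Since $T_i$ is fixed-point closed, $T_ip=p$.

To prove that $p\in EP(f)$, fix $z\in C_1$ and $\varepsilon>0$. By (D3) and the continuity of $D(z,\cdot)$, there is $\delta>0$ such that, for $u,y\in X$,
$$\|u-p\|<\delta\ \text{ and }\ D(u,y)<\delta\quad\Longrightarrow\quad D(z,y)\le D(z,p)+\varepsilon.$$
The indices $j$ with $D(u_n,T_jx_n)\ge\delta$ have total weight at most $G_n(u_n)/\delta$. Also $D(w,T_jx_n)\le D(w,x_0)$ for all $n$ and $j$, so regularity gives a constant $M$ with $D(z,T_jx_n)\le M$. Therefore, for large $n$,
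$$G_n(z)\le D(z,p)+\varepsilon+MG_n(u_n)/\delta.$$
By (2.7), and since $\varepsilon$ is arbitrary, $\limsup_nG_n(z)\le D(z,p)$. As $D(z,u_n)\to D(z,p)$, (2.4) yields
$$\limsup_n r_nf(z,u_n)\le0 .$$
Pass to a subsequence on which $r_n$ is bounded away from zero. Then (A4) gives $f(z,p)\le0$, and Lemma 1.7 shows that $p\in EP(f)$.

Finally, $p\in\mathcal F\cap C_1\subset\bigcap_nC_n$. The remaining assertions follow from Lemma 1.5(c). □

The choice $D=\phi$ gives back the original iteration.

**Corollary 2.2.** *The conclusion of Theorem QCK holds in every reflexive, strictly convex space with the Kadec–Klee property and a Fréchet differentiable norm. The family of mappings may be countable, and the control conditions may be replaced by* (2.1).

**Proof.** Use Lemma 1.3(a). Here $C_1=C$, and the sets $C_n$ are closed. The points $T_ix_n$ are bounded, so $y_n$ in (1.1) is defined, and $G_n-\phi(\cdot,y_n)$ is constant. Since
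$$\phi(z,y_n)-\phi(u,y_n)-\phi(z,u)=2\langle z-u,Ju-Jy_n\rangle,$$
inequality (1.6) for $2r_nf$ and $G_n$ is exactly the inequality defining $u_n$ in (1.1). Thus (1.1) and (2.2) generate the same sequence. □

Lemma 1.3(d) gives a case in which bounded subsets of $C$ need not be relatively weakly compact.

**Corollary 2.3.** *Let $E=L^1$ and $D$ be as in Lemma 1.3(d), and let $x_0\in L^\infty$. Let $C$ be a closed convex set in which $C\cap L\log L$ is dense. Let $f$ satisfy* (A1)–(A4) *and be continuous in its second variable. Let $\{T_i\}$ be a countable family of fixed-point closed quasi-$D$-nonexpansive self-mappings of $C$, and assume* (2.1)*. If $\mathcal F$ meets $L\log L$, then the sequence $\{x_n\}$ of* (2.2) *converges in $L^1$ to the minimizer of $D(\cdot,x_0)$ on $\mathcal F$.*

**Proof.** Since $x_0$ is bounded, $C_1=C\cap L\log L$. So (A5) holds and $D$ is regular on $C_1$. □

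**Remark 2.4.** Theorem 2.1 contains Theorem QCK and goes beyond it in three ways.

(a) The space need not be reflexive, smooth or strictly convex, and it need not have the Kadec–Klee property. In Corollary 2.3, $C$ may be all of $L^1$. The class of admissible mappings depends on $D$, as it does in [2,3,17,21].

(b) The domain of $D(\cdot,x_0)$ may have empty interior, and the sets $C_n$ need not be closed.

(c) The family may be countable, and (2.1) involves only upper limits. Relaxations of this kind were already known for related schemes in reflexive spaces [13,21].

The relative entropy is in general not regular, and (2.2) can then fail even in three dimensions.

**Example 2.5.** Let $C=X$ be the probability simplex in $\mathbb R^3$ with the relative entropy, and let $S=\{x\in C:x(3)=0\}$. Put $I=\{1\}$ and
$$T_1x=\big(x(1)+\tfrac12x(3),\ x(2)+\tfrac12x(3),\ 0\big),\qquad f(x,y)=x(3)y(2)-x(2)y(3).$$
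The mapping $T_1$ is continuous and $F(T_1)=S$. It is quasi-$D$-nonexpansive because it does not decrease the first two coordinates. Moreover, $\mathcal F=\{(1,0,0)\}$.

Take $x_0=(\frac13,\frac13,\frac13)$, $\alpha_{n,0}=\alpha_{n,1}=\frac12$ and $r_n=1$. All hypotheses of Theorem 2.1 except regularity hold. Put $m=(\frac12,\frac12,0)$. The function $G_1$ is infinite off $S$, and on $S$ it equals $D(\cdot,m)$ plus a constant. Since $f=0$ on $S\times S$, we get $u_1=m$ and $C_2=S$. It follows that $x_n=u_n=m\notin\mathcal F$ for all $n\ge2$.

To remove regularity, we cut with the average $G_n$ itself and treat $f$ separately. Cuts of the form $f(v,\cdot)\le0$ were used in finite dimensions by Iusem and Sosa [12].

**Theorem 2.6.** *Let $E$, $D$, $C$, $x_0$, $f$, $\{T_i\}$ and the control sequences be as in Theorem 2.1, but assume neither that $D$ is regular nor that $\mathcal F\cap C_1\neq\emptyset$. Let $\varepsilon_n>0$ with $\varepsilon_n\to0$. As long as $C_n\neq\emptyset$, define $x_n$ and $G_n$ as in* (2.2) *and put*
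$$
\begin{cases}
H_n=\|\cdot-x_n\|^2+\varepsilon_nD(\cdot,x_0),\\
v_n\in C_1,\quad2r_nf(v_n,y)+H_n(y)\ge H_n(v_n)\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:G_n(z)\le D(z,x_n),\ f(v_n,z)\le0\}.
\end{cases}\tag{2.8}
$$
*Such points $v_n$ exist, and the following hold for every choice of them.*

(a) *If $\mathcal F\cap C_1\ne\emptyset$, then every $C_n$ is nonempty, $\{x_n\}$ converges strongly to the unique minimizer $p$ of $D(\cdot,x_0)$ on $\mathcal F$, and $D(p,x_n)\to0$.*

(b) *If $\mathcal F\cap C_1=\emptyset$, then some $C_n$ is empty or $\inf_{C_n}D(\cdot,x_0)\to\infty$.*

**Proof.** Suppose that $C_n$ is nonempty and convex. Since $C_n\subset C_1$, the point $x_n$ exists and (2.3) holds. Fix $z\in C_1$. By (A4), $f(z,\cdot)$ has a continuous affine minorant, so $2r_nf(z,\cdot)+\|\cdot-x_n\|^2$ is bounded below on $C$. The set $\Phi(z)$ of Lemma 1.6, formed with $2r_nf$ and $H_n$, therefore lies in a sublevel set of $D(\cdot,x_0)$. Hence $v_n$ exists.

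The set $C_{n+1}$ is convex by (1.3) and (A4). Every $w\in\mathcal F$ satisfies $G_n(w)\le D(w,x_n)$ and $f(v_n,w)\le-f(w,v_n)\le0$. By induction, $\mathcal F\cap C_1\subset C_n$ for all $n$.

Now assume only that all $C_n$ are nonempty and that $\mu=\lim_n\inf_{C_n}D(\cdot,x_0)$ is finite. This is the case in (a). Choose $z_n\in C_{n+1}$ with $D(z_n,x_0)\to\mu$. As before, (2.6) holds with some $p\in C_1$.

The first cut gives $G_n(z_n)\le D(z_n,x_n)\to0$. For each $i\in I$, we therefore have $D(z_n,T_ix_n)\to0$ along a subsequence. Along it $T_ix_n\to p$, and so $T_ip=p$.

The second cut gives $f(v_n,z_n)\le0$. Taking $y=z_n$ in (2.8), we obtain
$$\|v_n-x_n\|^2\le H_n(v_n)\le H_n(z_n)\to0 .$$
Thus $v_n\to p$. For $z\in C_1$, (A2) and (2.8) give
$$2r_nf(z,v_n)\le H_n(z)-H_n(v_n)\le H_n(z)\to\|z-p\|^2 .$$
Choose $a>0$ such that $r_n\ge a$ for infinitely many $n$. By (A4), $f(z,p)\le\|z-p\|^2/(2a)$, and Lemma 1.7 gives $p\in EP(f)$.

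We have shown that $p\in\mathcal F\cap C_1$. This proves (b) by contraposition, and (a) follows from Lemma 1.5(c). □

**Corollary 2.7.** *Let $X$ and $D$ be as in Lemma 1.3(e) or (f), let $C=X$, and let $x_0\in X$. Let $\{T_i\}$ be a countable family of Markov operators in case* (e)*, or of completely positive trace-preserving maps in case* (f)*. Let $f$ satisfy* (A1)–(A5)*, assume* (2.1)*, and let $0<\varepsilon_n\to0$. Suppose that some common invariant state in $EP(f)$ has finite entropy relative to $x_0$. Then the sequence $\{x_n\}$ of Theorem 2.6 converges in norm to the common invariant state $p\in EP(f)$ of least relative entropy, and $D(p,x_n)\to0$.*

**Proof.** These mappings are continuous and satisfy the data processing inequality $D(T_iz,T_iy)\le D(z,y)$ [15, Chapter 5]. Hence they are closed and quasi-$D$-nonexpansive. □

No positivity of $p$ or of the iterates is required here. By comparison, the entropy examples in [21] are finite-dimensional and keep all coordinates bounded away from zero.

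We turn to the role of weak compactness. Consider bifunctions $f(x,y)=g(y)-g(x)$, where $g:E\to\mathbb R$ is convex and $1$-Lipschitz. They satisfy (A1)–(A4), and $EP(f)$ is the set of minimizers of $g$ on $C$.

By a *method* we mean any deterministic rule of the following kind. At step $n$ it uses the earlier answers to choose a point $q_n\in E$ and a tolerance $\tau_n>0$. It receives a convex function $g_n:E\to\mathbb R$ such that
$$\sup_E|g-g_n|\le\tau_n,\qquad g_n=g\ \text{ on a neighbourhood of }q_n.\tag{2.9}$$
It then outputs a point $p_n\in E$. The method *solves $g$ on $C$* strongly, or weakly, if for all answers satisfying (2.9) the outputs converge in that sense to a minimizer of $g$ on $C$.

A method thus has exact values and subgradients of $g$, and it can solve any regularized subproblem to any positive accuracy in value. Exact resolvents are not part of the model. The next proof uses a resisting oracle in the sense of Nemirovsky and Yudin [14].

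**Theorem 2.8.** *Suppose that $C$ contains a bounded closed convex set $B$ which is not weakly compact. Then no method solves weakly on $C$ all convex $1$-Lipschitz functions whose set of minimizers on $C$ is nonempty and contained in $B$.*

**Proof.** Suppose that such a method exists. We construct its answers step by step.

We first describe the form of the answers. Put $Q_0=B$ and $\eta_0=\eta_1=1$. On receiving $(q_n,\tau_n)$, we shall choose a nonempty closed convex set $Q_n\subset Q_{n-1}$ with $q_n\notin Q_n$, and answer
$$g_n=\max_{0\le k\le n}\eta_k\operatorname{dist}(\cdot,Q_k).$$
Since $g_n(q_n)>0$, we can then pick $\eta_{n+1}\in(0,\eta_n]$ with
$$\eta_{n+1}\big(\operatorname{dist}(q_n,B)+\operatorname{diam}B\big)<\min\{\tau_n,g_n(q_n)\}.$$
The function $g=\sup_ng_n$ is convex, nonnegative and $1$-Lipschitz, and its zero set is $\bigcap_nQ_n$. For $k>n$ and $x\in E$,
$$\eta_k\operatorname{dist}(x,Q_k)\le\eta_{n+1}\big(\operatorname{dist}(x,B)+\operatorname{diam}B\big).$$
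The right side is at most $g_n(x)+\tau_n$ everywhere, and it is less than $g_n(x)$ near $q_n$. So (2.9) holds for all $n$. Consequently,
$$\text{if }\textstyle\bigcap_nQ_n\ne\emptyset,\text{ then }\{p_n\}\text{ converges weakly to a point of }\bigcap_nQ_n.\tag{2.10}$$

Next we record a geometric fact. Let $Q$ be bounded, closed, convex and not weakly compact. By Šmulian's theorem [9, V.6.2], $Q$ contains a decreasing sequence of nonempty closed convex sets $K_k$ with empty intersection. No $K_k$ is a single point. After a homothety, we may assume that all $K_k$ lie as close as we wish to a prescribed point of $Q$. We claim that for every closed segment $A$,
$$\operatorname{conv}(A\cup K_k)\text{ is closed},\qquad\bigcap_k\operatorname{conv}(A\cup K_k)=A.\tag{2.11}$$
Indeed, let $(1-t_l)a_l+t_lc_l\to z$ with $a_l\in A$, $c_l\in K_1$ and $t_l\in[0,1]$. We may assume that $a_l\to a$ and $t_l\to t$. If $t=0$, then $z=a$. If $t>0$, then $\{c_l\}$ converges. Taking all $c_l$ in one set $K_k$ proves closedness. If instead $c_l\in K_l$, convergence of a subsequence of $\{c_l\}$ is impossible, which proves the second assertion.

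We now choose the sets $Q_n$, in phases $j=0,1,2,\dots$. Fix distinct points $b_{-1},b_0\in B$ and $\ell\in E^*$ with $\langle b_0-b_{-1},\ell\rangle=5$. Fix $\delta_j>0$, $j\ge-1$, with $\|\ell\|\sum_j\delta_j\le1$. At the start of phase $j$ we require that:

- the current set $Q$ is not weakly compact;
- a point $b_j\in Q$ has been chosen;
- a nondegenerate closed segment $A^j\subset Q$ has been chosen, all of whose points lie within $\delta_{j-1}$ of $b_{j-1}$.

For $j=0$, take $Q=B$ and let $A^0$ be a short initial part of $[b_{-1},b_0]$.

In phase $j$, take sets $K_k\subset Q$ as above, lying within $\delta_j$ of $b_j$, and start with the segment $A^j$. At each step $n$ of the phase, shrink the current segment to a nondegenerate closed segment $A_n$ that misses $q_n$. By (2.11), we can choose $k_n$, larger than all indices used earlier in the phase, such that
$$q_n\notin Q_n:=\operatorname{conv}(A_n\cup K_{k_n}).$$
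The phase ends at the first of its steps at which $|\langle p_n-a,\ell\rangle|<1$ for some $a\in A^j$.

Every phase ends. Otherwise, by (2.11), $\bigcap_nQ_n$ would be the intersection of the nested segments $A_n$, which is a nonempty subset of $A^j$. By (2.10), $\{p_n\}$ would converge weakly to a point of $A^j$, and the phase would end after all.

When phase $j$ ends at step $n$, choose $b_{j+1}\in A_n$ and a nondegenerate closed segment $A^{j+1}\subset K_{k_n}$. The set $Q_n$ is not weakly compact, because it contains the sets $K_k$ for $k\ge k_n$. So the requirements for phase $j+1$ are met.

Finally, since $b_{j+1}\in A^j$, we have $\|b_{j+1}-b_{j-1}\|\le\delta_{j-1}$. Hence $\{b_{2j}\}$ converges, and its limit lies in every $Q_n$. By (2.10), the sequence $\langle p_n,\ell\rangle$ converges. However, $A^j$ lies within $1/\|\ell\|$ of $b_{-1}$ for even $j$, and within $1/\|\ell\|$ of $b_0$ for odd $j$. At the ends of the phases, $\langle p_n,\ell\rangle$ is therefore alternately within $2$ of $\langle b_{-1},\ell\rangle$ and within $2$ of $\langle b_0,\ell\rangle$. These two numbers differ by $5$, which is a contradiction. □

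**Corollary 2.9.** *For a nonempty closed convex subset $C$ of a Banach space, the following are equivalent.*

(a) *Every bounded closed convex subset of $C$ is weakly compact.*

(b) *There is a divergence on $C$ which is regular on $C$.*

(c) *Some method, in the sense of* (2.9)*, solves strongly on $C$ every convex $1$-Lipschitz function that attains its minimum on $C$.*

(d) *Some such method solves all these functions weakly on $C$.*

*For a divergence as in* (b)*, the iteration* (2.2) *with $I=\emptyset$, $x_0\in C$ and $\limsup_nr_n>0$ converges strongly to a point of $EP(f)$ whenever $f$ satisfies* (A1)–(A4) *and $EP(f)\ne\emptyset$.*

**Proof.** Lemma 1.3(b) gives (a)⇒(b). The implication (c)⇒(d) is trivial, and Theorem 2.8 gives (d)⇒(a).

Assume (b). Fix $x_0\in C$, take $q_n=x_0$ and $\tau_n=1/n$, and put
$$K_n=\{z\in C:g_k(z)\le\inf_Cg_k+2\tau_k\ \text{ for all }k\le n\}.$$
These sets are convex and decreasing, and they contain the minimizers of $g$ on $C$. On $\overline{K_n}$ we have $g\le\min_Cg+4\tau_n$. By Lemma 1.5(b), the outputs $p_n=\Pi_{K_n}x_0$ converge strongly, and their limit minimizes $g$ on $C$. This proves (c).

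The last assertion is Theorem 2.1 with $C_1=C$. □

**Remark 2.10.** For $C=E$, condition (a) is reflexivity. So in a nonreflexive space, a method in the sense of (2.9) can converge only under some further restriction on the problem. In Theorems 2.1 and 2.6, the restriction is that one solution has finite divergence from $x_0$. Theorem 2.8 shows that such a restriction is not enough for these methods if the sublevel sets are merely bounded, closed and convex.
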